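# Certifying the Average Run Length of Changepoint Detectors beyond the Observation Horizon via Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large an average run length (ARL) can be certified from sequences of length at most $T$ when the pre-change process is assumed only to be stationary. The Kaplan–Meier estimator of the ARL never exceeds $T$. We show that stationarity supports lower bounds that are exponentially large in $T$, and we find the best such bound for the CUSUM and Shiryaev–Roberts detectors. If the recorded frames are i.i.d., this bound is asymptotically

$$\frac{1-\tfrac12 e^{-T/\mu}}{1/\mu+\mathbb E[\Lambda_T^+]/(hT)},$$

where $h$ is the log-threshold, $\mu$ is the ARL under independence, and $\Lambda_T$ is the log-likelihood ratio of $T$ frames. The formula holds for every relative growth of $h$ and $T$. It is attained by an explicit certificate that is valid for all stationary processes. Consequently, to certify an ARL of $\gamma$ at logarithmic delay, these detectors need sequences of length $(\log\gamma)/C$, where $C$ is the Chernoff information. The shortest length over all detectors is $(\log\gamma)/K$, where $K$ is the Kullback–Leibler divergence. For a Gaussian mean shift, the two lengths differ by a factor of four.

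## 1. Introduction

A changepoint detector is meant to run for much longer than the recordings on which it is tested. A useful guarantee on its false alarms must therefore reach beyond the observed time range.

We study this problem for the average run length (ARL) in quickest changepoint detection (QCD). Miyagawa & Ebihara (2026) estimate the ARL from many short sequences by integrating the Kaplan–Meier curve of the detection time. Their estimator, the KM-ARL, is at most the longest observed length $T$. They call the range above $T$ the extrapolation region and point out that estimation there needs further assumptions.

One assumption is particularly natural in QCD: before the change, the process is stationary. This leads to our question. *How much of the extrapolation region can be certified from stationarity alone, and how long must the sequences be?*

The difficulty is that CUSUM (Page, 1954) and the Shiryaev–Roberts (SR) procedure have unbounded memory. A process can be exactly i.i.d. on every window of length $T$ and still drive these detectors slowly to the threshold. We compute the largest possible rate of such alarms and combine it with the rate of the ordinary ones.

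We make three contributions.

1. We give a lower bound on the ARL that uses only the law of $T$ consecutive frames and holds for every stationary process (Thm. 4.1).
2. We prove that this bound is asymptotically optimal, including its constant, when that law is i.i.d. (Thm. 4.2). This locates the critical sequence length to within $O(1)$ frames (Cor. 4.3).
3. We find the shortest length at which any detector with logarithmic delay can be certified, and show that CUSUM and SR do not attain it (Thm. 4.4).

## 2. Related Work

The closest work is Miyagawa & Ebihara (2026), who bound the bias of the KM-ARL and express its truncation bias as the unobserved area under the survival curve. Sahki et al. (2020) fill in this area under a *parametric* assumption of exponential decay.

Nguyen & Wang (2026) prove that a chart which alarms with probability at most $\alpha$ at each time has ARL at least $1/(2\alpha)$, under arbitrary dependence. Ramdas (2026) obtains the same factor $1/2$ from a linear bound on the run-length distribution. We use this summation argument too. Its premise, however, concerns *all* times, including those at which the law of a CUSUM or SR statistic is not determined by the recordings.

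The convexity of the survival function of a stationary hitting time goes back to Kac (1947); see also Haydn et al. (2005). Lam & Mottet (2017) study worst-case extrapolation of convex tails. Pivato (2001) studies the existence of stationary extensions of a block law, and Benjamini et al. (2006) show that limited independence permits unusual random walks. Our formulation is one of partial identification (Manski, 2003).

In contrast to these works, we minimize the run length of a detector with *unbounded memory* over all stationary extensions of the *entire* observed block law. To our knowledge, this quantity has not been studied before.

## 3. Certified ARL

We fix notation, define the best possible lower bound, and then construct our certificate.

**Definitions.** Frames $X_1,X_2,\dots$ take values in a standard Borel space. The detector is designed for mutually absolutely continuous densities $g$ (pre-change) and $f$ (post-change). Put

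$$Z_t=\log\frac{f(X_t)}{g(X_t)},\qquad \Lambda_I=\sum_{t\in I}Z_t,\qquad \Lambda_t=\Lambda_{[1,t]}.$$

We assume throughout that $Z_1$ has a finite second moment under both densities and is non-arithmetic, i.e., not concentrated on $d\mathbb Z$ for any $d$. The symbols $P$ and $\mathbb E$ refer to i.i.d. frames from $g$. Define

$$K=\int f\log\frac fg,\qquad \varphi(\lambda)=-\log\mathbb E e^{\lambda Z_1},\qquad C=\max_{0\le\lambda\le1}\varphi(\lambda)=\varphi(\theta).$$

The function $\varphi$ is strictly concave on $[0,1]$, vanishes at both ends, and has slope $-K$ at $1$. Hence $0<\theta<1$, and the Chernoff information $C$ (Chernoff, 1952) satisfies $0<C<K$.

The statistic started at time $s$ is

$$R_{s,t}=\max_{s\le k\le t}e^{\Lambda_{[k,t]}}\quad\text{(CUSUM)},\qquad R_{s,t}=\sum_{k=s}^te^{\Lambda_{[k,t]}}\quad\text{(SR)}.$$

The detection time is $\tau_h=\min\{t:R_{1,t}\ge e^h\}$. Both statistics satisfy

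$$R_{s,t}\le R_{r,t}\le R_{s,t}+R_{r,s-1}\,e^{\Lambda_{[s,t]}}\qquad(r<s\le t).\tag{1}$$

Write $\mu=\mu(h)=\mathbb E\tau_h$. We use the classical result that, for each detector, there is a constant $c_0\in(0,\infty)$ with

$$\mu(h)\sim c_0e^h\qquad(h\to\infty)\tag{2}$$

(Siegmund, 1985; Pollak, 1987; Tartakovsky et al., 2014, Ch. 8). Implicit constants below may depend on $f$ and $g$.

**Conventional estimator.** Consider independent sequences whose numbers of pre-change frames are independent of the frames. We assume that these numbers are at most $T$ and equal $T$ with positive probability. Under a pre-change law $Q$, the KM-ARL estimates $\mathbb E_Q\min\{\tau,T\}$. Its truncation bias is the difference between this quantity and $\mathbb E_Q\tau$.

**Certified ARL.** Let $\mathcal S_T$ be the set of stationary laws under which $(X_1,\dots,X_T)$ has law $g^{\otimes T}$. We call

$$\underline\mu_T(\tau):=\inf_{Q\in\mathcal S_T}\mathbb E_Q\tau$$

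the *certified ARL*. It is non-decreasing in $T$.

For a fixed post-change mechanism, all laws in $\mathcal S_T$ give the dataset the same distribution. Suppose that a lower confidence bound for the ARL has coverage $1-\alpha$ under every stationary law. Applying this along a minimizing sequence in $\mathcal S_T$ shows that, under $P$, the bound is at most $\underline\mu_T$ with probability at least $1-\alpha$. This holds however many sequences are collected.

No upper bound can be certified. Repeating one draw from $g^{\otimes T}$ periodically gives a law in $\mathcal S_T$. For some $\eta>0$, all $Z_t\le-\eta$ with positive probability, and then $R_{1,t}\le1/(e^\eta-1)$ forever. Thus the ARL of this law is infinite for large $h$.

**Key ideas.** Alarms caused by recent frames are handled by a window-limited detector. Its survival curve is convex after the first window, so it lies above its linear extrapolation from $T$. Every other alarm is charged to the windows that it passes through. A slow climb of height $h$ forces the positive parts of the length-$w$ window sums to total about $hw$, unless an exceptional window occurs.

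**Certificate.** Choose an integer $2\le w\le T$ and numbers $h_1\le h$, $\delta\ge0$ and $H>2u>0$ such that

$$H\le h\quad\text{(CUSUM)},\qquad e^H\le\delta\,(e^h-e^{h_1})\quad\text{(SR)}.\tag{3}$$

The window-limited detector is

$$\sigma=\min\{t:R_{\max(1,\,t-w+1),\,t}\ge e^{h_1}\}.$$

Put $\Lambda_I^\delta=\Lambda_I+\delta|I|$. For a window $y$ of $w$ frames, let $\Lambda^\delta(y)$ be this sum over the whole window. Let $U^\delta(y)$ be its maximum over subintervals of the window, including the empty one. We omit the superscript when $\delta=0$. The exceptional set and the charge are

$$B=\{\Lambda^\delta+U^\delta\ge H\}\cup\{\Lambda^\delta>0,\ U^\delta\ge u\},\qquad Y=\min\Big\{1,\ \mathbb 1_B+\frac{(\Lambda^\delta)^+}{w(H-2u)}\Big\}.$$

Our certificate is the area under an extrapolated survival curve:

$$\underline S_Q(t)=Q(\sigma>\min\{t,T\})-(t-T)^+Q(\sigma=T)-t\,\mathbb E_QY,\qquad \mu_T^{\rm(CE)}(Q)=\sum_{t\ge0}\underline S_Q(t)^+.\tag{4}$$

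It depends only on the law of the first $T$ frames.

The certificate yields a finite-sample confidence bound. It is a monotone function of $T+2$ means of $[0,1]$-valued variables. Estimate these from the $N$ sequences that have $T$ pre-change frames, and move each estimate in the unfavorable direction by $\sqrt{\log((T+2)/\alpha)/(2N)}$. By Hoeffding's inequality, the resulting value is at most $\mu_T^{\rm(CE)}(Q)$ with probability at least $1-\alpha$. By Fatou's lemma, its lower limit as $N\to\infty$ is almost surely at least $\mu_T^{\rm(CE)}(Q)$.

## 4. Certification Analysis

We first show that the certificate is valid, then that it cannot be improved. We finish by comparing detectors.

**Validity.** The following result requires neither mixing nor a correctly specified $g$. The proof is in App. A.1.

**Theorem 4.1 (Lower bound under stationarity).** *For every stationary law $Q$ and all parameters satisfying (3), we have $Q(\tau_h>t)\ge\underline S_Q(t)$ for all integers $t\ge0$. Hence $\mathbb E_Q\tau_h\ge\mu_T^{\rm(CE)}(Q)$.*

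**Optimality.** Define the two rates

$$a=\frac1\mu,\qquad b=b_T=\frac{\mathbb E[\Lambda_T^+]}{hT}.$$

Lem. A.2 shows that $b\asymp e^{-CT}/(hT^{3/2})$. We use the parameters

$$w=\min\{T,\lceil2h/C\rceil\},\quad\delta=w^{-2},\quad H=h-\log(2w^3),\quad u=h^{3/4},\quad h_1\in[h-2/w,\ h-1/w].\tag{5}$$

They satisfy (3) for both detectors, and $H>2u$ for large $h$.

**Theorem 4.2 (Exact asymptotics of the certified ARL).** *For CUSUM and for SR, as $\min\{h,T\}\to\infty$ with no restriction on relative growth,*

$$\underline\mu_T(\tau_h)\sim\frac{1-\frac12e^{-T/\mu}}{a+b}.\tag{6}$$

*Moreover, $\mu_T^{\rm(CE)}(P)\sim\underline\mu_T(\tau_h)$ for the parameters (5) and a suitable non-random $h_1$. Both claims remain true if $\mathcal S_T$ is restricted to ergodic laws.*

The proof is in Apps. A.2–A.4. The rate $a$ counts ordinary false alarms. The rate $b$ counts alarms produced by repeating a block of $T$ frames whose log-likelihood ratio is slightly positive. A single process can realize both rates at once. The factor $1/2$ appears because the alarms can also be spaced almost evenly without changing the block law.

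**Critical sequence length.** The two rates balance at

$$T_*=\frac{h-\frac52\log h}{C}.$$

**Corollary 4.3 (Phase transition).** *Let $h\to\infty$. If $T-T_*\to-\infty$, then $\underline\mu_T/\mu\to0$. If $T-T_*\to+\infty$, then $\underline\mu_T\sim\mu\,(1-\frac12e^{-T/\mu})$.*

The proof is in App. A.5. Just above $T_*$, sequences of logarithmic length already certify half of the ARL. Longer sequences give no first-order gain until $T$ is of order $\mu$.

By Lem. A.3, the target of the KM-ARL is asymptotic to $\mu(1-e^{-T/\mu})$. So, above the transition and for bounded $T/\mu$, *stationarity removes exactly half of the truncation bias, to first order*.

**Comparison of detectors.** Let

$$\mathcal D(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\ \mathbb E_\nu\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big]$$

be the worst-case delay for independent frames that switch from $g$ to $f$ at time $\nu$. Under the constraint $\mathbb E\tau\ge\gamma$, the optimal delay is asymptotic to $(\log\gamma)/K$ (Lorden, 1971). CUSUM and SR attain it, since $\mathcal D(\tau_h)\sim h/K$ (Tartakovsky et al., 2014, Ch. 8). The ranking changes when the ARL must be certified.

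**Theorem 4.4 (Shortest certifying length).** *Let $\gamma\to\infty$, with $T$ and the detector depending on $\gamma$.*

1. *If a stopping time satisfies $\mathcal D(\tau)=O(\log\gamma)$ and $\underline\mu_T(\tau)\ge\gamma$, then $T\ge(1-o(1))(\log\gamma)/K$.*
2. *For some $T\sim(\log\gamma)/K$, a window-limited CUSUM has $\underline\mu_T\ge\gamma$ and $\mathcal D\le(1+o(1))(\log\gamma)/K$.*
3. *Let $T\sim x\log\gamma$, and consider CUSUM or SR. If $x>1/C$, a threshold $h=\log\gamma+O(1)$ gives $\underline\mu_T(\tau_h)\ge\gamma$. If $0<x<1/C$, then $\underline\mu_T(\tau_h)\ge\gamma$ forces $\mathcal D(\tau_h)\ge\gamma^{1-Cx-o(1)}$.*

The proof is in App. A.6. Part 2 uses a standard detector (Lai, 1998) and shows that part 1 is sharp. For $1/K<x<1/C$, limiting the memory of CUSUM reduces its delay from polynomial to logarithmic at the same certified ARL.

## 5. Examples

We evaluate the constants for the two simulation models of Miyagawa & Ebihara (2026). All values are analytic.

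**Gaussian process.** For a mean shift $\Delta$ at variance $v$, we have $K=\Delta^2/(2v)$, $\theta=1/2$ and $C=K/4$. Also $\mathbb E\Lambda_T^+\sim2e^{-KT/4}/\sqrt{\pi KT}$. For $T=o(\mu)$, Eq. (6) becomes

$$\frac1{\underline\mu_T}\sim\frac2\mu+\frac{4e^{-KT/4}}{hT\sqrt{\pi KT}}.$$

To first order, the critical length is four times the detection delay, whatever the signal strength. With $\Delta=v=0.1$, CUSUM and SR need about $80\log\gamma$ frames, while the window-limited CUSUM needs about $20\log\gamma$. At $40\log\gamma$ frames, a certified CUSUM has delay at least $\gamma^{1/2-o(1)}$.

**Poisson process.** For a change of mean from $1$ to $4$, the increment $Z=X\log4-3$ is non-arithmetic. Here $K\approx2.55$ and $C\approx0.507$, so the two lengths differ by a factor of about five.

## 6. Discussion, Limitations, and Future Work

**Dependent recordings.** Thm. 4.1 holds for every stationary law, but we prove optimality only when the observed block law is $g^{\otimes T}$. The analogue of (6) for Markov block laws is left open.

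**Stronger assumptions.** The processes that realize the rate $b$ occasionally repeat one block many times. A known quantitative bound on long-range dependence could exclude them. Such a bound is an additional assumption, since no dataset of length-$T$ sequences can distinguish these processes from independent frames.

**Finite thresholds and sample size.** The parameters (5) serve the asymptotic analysis and should be tuned within (3) at moderate thresholds. We have characterized the required sequence length, but have not optimized the number of sequences.

# Appendix

## A. Proofs

Asymptotic claims are proved along arbitrary sequences of parameters. We pass to subsequences whenever we distinguish cases.

### A.1 Proof of Theorem 4.1

In this subsection, windows have length $w$.

**Lemma A.1 (Charging).** *On every path with $\tau_h\le t<\sigma$, the values of $Y$ on the windows contained in $[1,t]$ sum to at least $1$.*

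*Proof.* Put $s=\tau_h$. Since $s<\sigma$, we have $s>w$ and $R_{s-w+1,s}<e^{h_1}$.

We claim that some interval $[s-j+1,s]$ with $j>w$ has $\Lambda^\delta\ge H$. For CUSUM, the interval attaining the maximum in $R_{1,s}$ has this property. For SR, if there were no such interval, then

$$e^h-e^{h_1}<\sum_{j=w+1}^se^{\Lambda_{[s-j+1,s]}}\le e^H\sum_{j\ge1}e^{-\delta j}\le e^H/\delta,$$

contradicting (3).

Let $I\subseteq[1,t]$ be a shortest interval with $|I|\ge w$ and $\Lambda_I^\delta\ge H$. Let $y$ and $y'$ be its first and last windows.

Suppose that $|I|<2w$. Then $I\setminus y$ is a subinterval of $y'$, and $I\setminus y'$ is a subinterval of $y$. Hence

$$2H\le2\Lambda_I^\delta\le\Lambda^\delta(y)+U^\delta(y')+\Lambda^\delta(y')+U^\delta(y).$$

So $y$ or $y'$ lies in $B$, where $Y=1$.

Suppose that $|I|\ge2w$. Removing $y$ or $y'$ leaves an interval of length at least $w$, so minimality gives $\Lambda^\delta(y)>0$ and $\Lambda^\delta(y')>0$. We may assume that neither window lies in $B$. Then $U^\delta(y)<u$ and $U^\delta(y')<u$.

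For $j=0,\dots,w-1$, cut $I$ into an initial piece of length $j$, consecutive windows, and a final piece of length less than $w$. The two end pieces lie in $y$ and $y'$. The windows of this partition therefore have total sum at least $H-2u$. Each window in $I$ occurs for exactly one $j$, so

$$\sum_{\text{windows }J\subseteq I}(\Lambda_J^\delta)^+\ge w(H-2u).$$

The claim follows from the definition of $Y$. ∎

*Proof of Thm. 4.1.* Lem. A.1, Markov's inequality and stationarity give

$$Q(\tau_h>t)\ge Q(\sigma>t)-t\,\mathbb E_QY.\tag{7}$$

Let $\sigma'$ be $\sigma$ applied to $X_2,X_3,\dots$. By (1), deleting the first frame cannot increase the window-limited statistic. It leaves that statistic unchanged at the original times $w+1,w+2,\dots$. Thus $\{\sigma=t+1\}\subseteq\{\sigma'=t\}$ for $t\ge w$, and

$$Q(\sigma=t+1)\le Q(\sigma=t)\qquad(t\ge w).\tag{8}$$

It follows that $Q(\sigma>t)\ge Q(\sigma>T)-(t-T)Q(\sigma=T)$ for $t\ge T$. Together with (7), this gives $Q(\tau_h>t)\ge\underline S_Q(t)$. Summing over $t$ completes the proof. ∎

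### A.2 Estimates under Independence

**Lemma A.2 (Window estimates).** *Let $h,T\to\infty$. Put $u=h^{3/4}$ and $U=U(X_1,\dots,X_T)$.*

1. *We have $P(\Lambda_T>-1)=O(e^{-CT})$ and $\mathbb E\Lambda_T^+\asymp T^{-1/2}e^{-CT}$.*
2. *If $T=O(h)$, then for every fixed $k$,*
$$P(\Lambda_T>-1,\ U\ge u-1)+\mathbb E[\Lambda_T^+;\,U\ge u-1]=O(h^{-k}e^{-CT}).$$
3. *There is $c>0$ such that, for every finite interval $I$, every interval $J$ of length $T$, and every real $x$,*
$$P(\Lambda_I+\theta\Lambda_J\ge x)\le e^{-x/2-CT/2-cT}.$$
*Moreover, $T^ke^{-h/2-CT/2-cT}=o(a+b)$ for every fixed $k$.*

*Proof.* On $T$ frames, define $dP_\theta=e^{\theta\Lambda_T+CT}dP$. Under $P_\theta$, the increments are i.i.d. with mean zero, positive variance, and a moment generating function that is finite near zero.

(1) The first claim is Markov's inequality for $e^{\theta\Lambda_T}$. For the second, write

$$\mathbb E\Lambda_T^+=e^{-CT}\,\mathbb E_\theta[\Lambda_T^+e^{-\theta\Lambda_T}].$$

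We apply the local limit theorem, in its lattice form (Gnedenko & Kolmogorov, 1954) or its non-lattice form (Stone, 1965). For a sufficiently large fixed $d$, it gives

$$P_\theta(1\le\Lambda_T\le1+d)\asymp T^{-1/2},\qquad\sup_xP_\theta(x\le\Lambda_T\le x+1)=O(T^{-1/2}).$$

The first relation gives the lower bound. Summing the second over unit intervals gives the upper bound.

(2) We have $\mathbb E_\theta e^{\Lambda_I/\sqrt T}=O(1)$ uniformly over intervals $I\subseteq[1,T]$. Hence $P_\theta(U\ge u-1)=O(T^2e^{-u/\sqrt T})$. This is $O(h^{-k})$, because $u/\sqrt T$ is at least a constant multiple of $h^{1/4}$. Now change measure, noting that $e^{-\theta x}\mathbb 1\{x>-1\}$ and $x^+e^{-\theta x}$ are bounded.

(3) By strict concavity,

$$c:=\min\{\varphi(\theta/2),\ \varphi((1+\theta)/2)\}-C/2>0.$$

In $\mathbb E\,e^{(\Lambda_I+\theta\Lambda_J)/2}$, each frame of $J$ contributes a factor at most $e^{-C/2-c}$. Each frame of $I\setminus J$ contributes $e^{-\varphi(1/2)}\le1$. Markov's inequality gives the first claim.

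If $h\le2CT$, then (2) and part 1 give

$$e^{-h/2-CT/2}\asymp(hT^{3/2}ab)^{1/2}=O(T^{5/4})\,(a+b),$$

and $e^{-cT}$ absorbs every power of $T$. If $h>2CT$, the ratio of the quantity in question to $b$ is $O(hT^{k+3/2}e^{-h/4})=o(1)$. ∎

Asymptotic exponentiality of these run lengths is known (Pollak & Tartakovsky, 2009). We prove the version that we need.

**Lemma A.3 (Run length).** *For all $h$ and $n$, we have $P(\tau_h\le n)\le n/\mu$. As $h\to\infty$, we have $P(\tau_h\le n)\sim n/\mu$ for $n=\lceil h^2\rceil$, and $P(\tau_h>x\mu)\to e^{-x}$ for each $x>0$.*

*Proof.* Cut time into cells of length $n$. Call a cell *active* if the detector, restarted at its first frame, reaches $e^h$ inside it. Cells are active independently with probability $p=P(\tau_h\le n)$. By (1),

$$P(\tau_h>kn)\le(1-p)^k.\tag{9}$$

Hence $\mu\le n/p$, which is the first claim.

Now let $n=\lceil h^2\rceil$, fix $\varepsilon>0$, and put $A=\varepsilon e^h$. If $\tau_{h+\varepsilon}$ falls in an inactive cell starting at $s$, then (1) gives $R_{1,s-1}\sup_te^{\Lambda_{[s,t]}}\ge A$. By the maximal inequality for nonnegative martingales, this has probability at most

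$$\mathbb E\min\{1,R_{1,s-1}/A\}\le\sum_{j\ge1}\mathbb E\min\{1,e^{\Lambda_j}/A\}\le\sum_{j\ge1}\min\{A^{-1},A^{-\theta}e^{-Cj}\}=O_\varepsilon(he^{-h}).$$

Consequently, for $k=O(\mu/n)$,

$$P(\tau_{h+\varepsilon}>kn)\ge(1-p)^k-O_\varepsilon(1/h).\tag{10}$$

Suppose that $p\mu/n\to\beta\le1$ along a subsequence. Then $\liminf P(\tau_{h+\varepsilon}>x\mu)\ge e^{-\beta x}$. Fatou's lemma and (2) give $e^\varepsilon\ge\int_0^\infty e^{-\beta x}dx$. Since $\varepsilon$ is arbitrary, $\beta=1$.

The exponential limit now follows from (9), and from (10) applied at $h-\varepsilon$, on letting $\varepsilon\downarrow0$. ∎

### A.3 Proof of Theorem 4.2: Lower Bound

We use the parameters (5). Since $w\to\infty$ and $w=O(h)$, Lem. A.2 applies with $w$ in place of $T$. Put $\rho=a+b_w$. If $w<T$, both $b_w$ and $b_T$ are $O(e^{-2h})$. Hence $\rho\sim a+b$ in all cases.

**Lemma A.4.** *We have $P(B)=o(\rho)$ and $\mathbb EY\le b_w+o(\rho)$.*

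*Proof.* On a window, $\Lambda^\delta$ and $U^\delta$ exceed $\Lambda$ and $U$ by at most $1/w$.

On $B\cap\{\Lambda^\delta>0\}$, we have $U^\delta\ge\min\{u,H/2\}=u$, because $U^\delta\ge\Lambda^\delta$. By Lem. A.2(2), this event has probability $o(b_w)$.

On $B\cap\{\Lambda^\delta\le0\}$, we have $U^\delta+\theta\Lambda^\delta\ge H$, so $U+\theta\Lambda\ge H-2$. By Lem. A.2(3) and a union bound over at most $w^2$ subintervals, this event has probability $o(\rho)$.

Finally, $H-2u\sim h$, and Lem. A.2(1) gives

$$\mathbb E(\Lambda_w+1/w)^+\le\mathbb E\Lambda_w^++P(\Lambda_w>-1)/w\sim\mathbb E\Lambda_w^+.\qquad∎$$

**Lemma A.5.** *There is $h_1\in[h-2/w,h-1/w]$ such that $q:=P(\tau_{h_1}=w)\le a+o(\rho)$.*

*Proof.* By (2), $\mu(h_1)\sim\mu$ uniformly over this interval. If $h>2Cw$, Lem. A.3 gives $q\le w/\mu(h_1)=o(b_w)$ for every choice of $h_1$. We may therefore assume that $w\asymp h$.

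*Choice of the threshold.* Let $M=\max_{t<w}R_{1,t}$. Draw $e^{h_1}$ uniformly from $[e^{h-2/w},e^{h-1/w}]$, an interval of length at least $e^{h-1}/w$. Given $M$, the event

$$M<e^{h_1}\le M+w^{-3}e^h\tag{11}$$

has probability at most $e/w^2$. For large $w$ it also requires $M\ge e^{h-1}$, which has probability $O(wa)$ by Lem. A.3. We can therefore fix $h_1$ so that (11) has probability $O(a/w)$.

*Comparison with later times.* For $1\le s\le w^2$, let $D_s$ be the event that the detector with threshold $h_1$, restarted at $s+1$, first alarms at $s+w$. This event has probability $q$ and is independent of the first $s$ frames. By (1), it implies $\tau_{h_1}\le s+w$. We bound the probability of $D_s\cap\{\tau_{h_1}<s+w\}$.

By Lem. A.3 and $\mathbb ER_{1,s}\le s$, the event $\{\tau_{h_1}\le s\}\cup\{R_{1,s}>w^3\}$ has probability $o(1)$. Its intersection with $D_s$ has probability $o(q)$. The event (11), shifted by $s$, has probability $o(a)$.

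On the remaining part of $D_s\cap\{\tau_{h_1}<s+w\}$, inequality (1) gives

$$R_{1,s}\max_{s<t<s+w}e^{\Lambda_{[s+1,t]}}>w^{-3}e^h.$$

So a prefix of the window $[s+1,s+w]$ has sum at least $h-6\log w$. Since $R_{s+1,s+w}\ge e^{h_1}$, a suffix also has sum at least $h-6\log w$. There are two possibilities.

- The prefix and suffix are disjoint. By independence and Markov's inequality, such a pair exists with probability at most $w^2(w^6e^{-h})^2=o(a)$.
- They overlap. Their sums then add up to the window sum plus the sum over the overlap. Thus $\Lambda+U\ge2h-12\log w\ge H$, and the window lies in $B$. This has probability $o(\rho)$.

We conclude that $P(\tau_{h_1}=s+w)\ge(1-o(1))q-o(\rho)$, uniformly in $s$. Summing over $s$ and using Lem. A.3,

$$w^2\big[(1-o(1))q-o(\rho)\big]\le\frac{w^2+w}{\mu(h_1)}.$$

This proves the lemma. ∎

We now bound the certificate, assuming that $T/\mu\to x\in[0,\infty]$. Note that $\sigma\ge\tau_{h_1}$, and that the two detectors agree up to time $w$.

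If $x=0$, then $P(\sigma\le T)\le T/\mu(h_1)\to0$. Also $P(\sigma=T)\le q$ by (8). Lems. A.4 and A.5 give

$$\underline S_P(t)\ge1-o(1)-(1+o(1))\rho t,$$

with error terms independent of $t$. Hence $\mu_T^{\rm(CE)}(P)\ge(1-o(1))/(2\rho)$.

If $x>0$, then $\rho\sim a$ and $\mathbb EY=o(a)$. By (7),

$$P(\tau_{h_1}>t)\le P(\sigma>t)\le P(\tau_h>t)+t\,\mathbb EY,$$

so Lem. A.3 gives $P(\sigma>z\mu)\to e^{-z}$ for each $z>0$. For finite $x$ and $0<\varepsilon<x$, average (8) over the last $\lfloor\varepsilon\mu\rfloor$ times up to $T$. This gives

$$\limsup\ \mu P(\sigma=T)\le e^{-x}(e^\varepsilon-1)/\varepsilon.$$

Letting $\varepsilon\downarrow0$ and applying Fatou's lemma to (4), we obtain

$$\liminf\frac{\mu_T^{\rm(CE)}(P)}\mu\ge\int_0^xe^{-z}dz+e^{-x}\int_0^1(1-z)\,dz=1-\tfrac12e^{-x}.$$

For $x=\infty$, the first integral alone gives this bound.

Thus $\mu_T^{\rm(CE)}(P)$ is asymptotically at least the right side of (6). The certificate is constant on $\mathcal S_T$, so Thm. 4.1 gives $\underline\mu_T\ge\mu_T^{\rm(CE)}(P)$. It remains to prove the matching upper bound on $\underline\mu_T$.

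### A.4 Proof of Theorem 4.2: Upper Bound

In this subsection, windows have length $T$, and a *word* is a non-empty finite string of frames.

We use the standard stationary version of a concatenation of i.i.d. words of bounded length. The word covering the origin is length-biased, and the origin is uniform within it. This process is ergodic. Its $T$-block law is the expected counting measure of the windows starting in one word, divided by the mean word length.

#### A.4.1 Long sequences: $T\ge2h/C$

Here $b=o(a)$. Use the cells of Lem. A.3, with $n=\lceil h^2\rceil$ and $p\sim n/\mu$. Put $m=\lceil T/n\rceil$, so that a window meets at most $m+1$ cells.

Under $P$, the gaps $G_0$ between active cells are geometric with mean $1/p$. Define a new gap by $G=G_0$ if $G_0\le m$, and $G=m+J$ otherwise. Here $J\in\{\lfloor1/p\rfloor,\lceil1/p\rceil\}$ is independent of $G_0$ and has mean $1/p$. This preserves both the mean gap and the law of $\min\{G,m+1\}$.

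In a stationary renewal process, the renewals among $m+1$ consecutive sites are exactly $i_1<\dots<i_k$ with probability

$$\frac{\Pr(G\ge i_1)}{\mathbb EG}\ \prod_{j<k}\Pr(G=i_{j+1}-i_j)\ \Pr(G>m+1-i_k).$$

Our modification changes none of these factors. Thus any $m+1$ consecutive renewal indicators are still i.i.d. Bernoulli$(p)$.

Fill the cells independently from $g^{\otimes n}$, conditioned to be active at renewals and inactive elsewhere. Then shift time by a uniform offset modulo $n$. The result is an ergodic law $Q\in\mathcal S_T$.

The mean index of the first renewal is

$$\frac{\mathbb E[G(G+1)]}{2\mathbb EG}=\frac1p-\frac p2(1-p)^m\Big(\frac{1-p}{p^2}-\operatorname{Var}J\Big)\le\frac{1-\frac12(1-p)^m}{p}+1.$$

By (1), the detector has alarmed by the end of the first complete active cell. Therefore

$$\mathbb E_Q\tau_h\le\frac np\Big(1-\tfrac12(1-p)^m\Big)+2n\sim\mu\Big(1-\tfrac12e^{-T/\mu}\Big).$$

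#### A.4.2 Planting words without changing the block law

Let $\pi$ be a finite measure on words of length at most $L$. A *pad* consists of $T-1$ fresh i.i.d. frames from $g$. Attach a pad to each side of a word drawn from $\pi$, and sum the resulting measures of all windows in the padded word. The *load* of $\pi$ is the density of this sum with respect to $g^{\otimes T}$. It is additive in $\pi$.

**Lemma A.6 (Planting).** *Let $T\ge2$, and let $\pi$ be a probability measure with load at most $\omega$. There is an ergodic $Q\in\mathcal S_T$ in which independent words from $\pi$ alternate with independent separating words. The separating words have a fixed length of at most $\omega+5T$, and their law is absolutely continuous with respect to the product of $g$.*

*Proof.* All densities and integrals are relative to $g^{\otimes T}$. Call a function *balanced* if its marginals on the first and last $T-1$ coordinates agree.

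Let $\psi$ be the load. In a padded word, the last marginal of each window equals the first marginal of the next, and the two extreme marginals are both $g^{\otimes(T-1)}$. The differences telescope, so $\psi$ is balanced. Its integral is $T-1$ plus the mean word length.

For a function $r$, let $r_j^{\rm first}$ and $r_j^{\rm last}$ be its marginals on the first and last $j$ coordinates. Define

$$(\mathcal Er)(x)=\sum_{j=1}^{T-1}\Big[r_j^{\rm first}(x_{T-j+1},\dots,x_T)+r_j^{\rm last}(x_1,\dots,x_j)\Big].$$

Put $d=2(T-1)$. The operator $\mathcal E$ is positive, multiplies integrals by $d$, and has norm $d$ on $L^\infty$. By the same telescoping, the difference between the two marginals of $\mathcal Er$ is the negative of that for $r$. So $\mathcal E$ preserves balance.

Set $m=\lceil\omega\rceil+d$ and $\ell=m+d+\int\psi$. Then $\omega+2d\le\ell\le2m$. Consider the map

$$r\longmapsto\frac{\ell-\psi-\mathcal Er}{m}$$

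on the balanced probability densities bounded by $2$. This is a non-empty closed subset of $L^\infty$. The image of any such $r$ is balanced and has integral $1$. It lies between $(\ell-\omega-2d)/m\ge0$ and $\ell/m\le2$. The map is a contraction with factor $d/m<1$, so it has a fixed point $r$:

$$mr+\mathcal Er+\psi=\ell.\tag{12}$$

Construct a *filler* of length $m+T-1$ as follows. Draw its first window from $r$. Draw each later frame from the conditional law, under $r$, of the last coordinate given the preceding $T-1$. By balance, each of its $m$ windows has density $r$. The law of the filler is absolutely continuous, and its load is $mr+\mathcal Er$.

Now concatenate independent cycles of the form (pad, filler, pad, word from $\pi$), with the four pieces independent. Take the stationary version. Because pads have length $T-1$, each window meets exactly one piece that is not a pad. The mean cycle length is $\ell$. The $T$-block density is therefore $(mr+\mathcal Er+\psi)/\ell$, which equals $1$ by (12). The separating words have length $m+3(T-1)\le\omega+5T$. ∎

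Call a word *alarming* if the detector, started at its first frame, alarms within it. In a stationary renewal process, the mean number of steps before the next renewal is at most half the largest possible gap. So if $\pi$ is supported on alarming words, Lem. A.6 and (1) give

$$\mathbb E_Q\tau_h\le\tfrac12(\omega+5T+L)+L.\tag{13}$$

#### A.4.3 Short sequences: $T<2h/C$

Here $T/\mu\to0$. We construct two measures on alarming words whose loads have almost disjoint supports. Put $u=h^{3/4}$.

*Slow alarms.* Draw a block $y$ of $T$ frames from the finite measure

$$\frac{\Lambda(y)}{hT}\ \mathbb 1\{\Lambda(y)\ge1/T,\ U(y)\le u\}\ g^{\otimes T}(dy).$$

Repeat it $k(y)=\lceil h/\Lambda(y)\rceil$ times. The resulting word has total sum at least $h$, so it is alarming. Its length is at most $T\lceil hT\rceil$. Denote the measure of these words by $\pi_1$. By Lem. A.2(1)–(2), the indicator removes only $o(\mathbb E\Lambda_T^+)$ from $\mathbb E\Lambda_T^+$. Thus $\pi_1$ has mass $(1-o(1))b$.

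Every window inside the word is a cyclic rotation of $y$, and each of the $T$ rotations occurs at most $k(y)$ times. The measure of $y$ is dominated by $\frac{\Lambda}{hT}\mathbb 1\{0<\Lambda\le u\}\,g^{\otimes T}$. This dominating measure and $k$ are both invariant under rotation. So the interior windows contribute a load of at most

$$Tk\,\frac{\Lambda}{hT}\,\mathbb 1\{0<\Lambda\le u\}\le\Big(1+\frac uh\Big)\mathbb 1\{\Lambda>0\}.$$

Each of the $2(T-1)$ other windows consists of fresh frames and a prefix or suffix of $y$. It contributes at most $u/(hT)$. Hence

$$\operatorname{load}(\pi_1)\le\mathbb 1\{\Lambda>0\}+3u/h.\tag{14}$$

*Ordinary alarms.* If $h>2CT$, then $a=o(b)$, and we set $\pi_2=0$.

Otherwise $h\asymp T$. Put $n=\lceil h^2\rceil$, and let $A$ be the set of alarming words of length $n$ in which every window has $\Lambda\le0$. Define $\pi_2=n^{-1}\mathbb 1_A\,g^{\otimes n}$. Each window contributes a load of at most $1/n$, so

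$$\operatorname{load}(\pi_2)\le\mathbb 1\{\Lambda\le0\}+2T/n.\tag{15}$$

An alarming word outside $A$ contains an interval $I$ with $\Lambda_I\ge h-\log n$ and a window $J$ with $\Lambda_J>0$. By Lem. A.2(3), these words have total probability at most

$$n^{7/2}e^{-h/2-CT/2-cT}=o(a+b).$$

By Lem. A.3, $\pi_2$ therefore has mass $a+o(a+b)$.

*Combination.* In both cases, $\pi_1+\pi_2$ has mass $(1+o(1))(a+b)$. By (14) and (15), its load is at most $1+o(1)$. After normalization, its load is at most $\omega=(1+o(1))/(a+b)$.

The word lengths are bounded by $L=O(hT^2)$. We have $hT^2a\to0$ and $hT^2b=T\,\mathbb E\Lambda_T^+\to0$, so $L+T=o(\omega)$. Now (13) gives

$$\underline\mu_T(\tau_h)\le\frac{1+o(1)}{2(a+b)}.$$

Both constructions are ergodic. Together with App. A.3, this proves Thm. 4.2. ∎

### A.5 Proof of Corollary 4.3

For $T\to\infty$, Lem. A.2(1) and (2) give

$$\frac ba\asymp\frac{e^{h-CT}}{hT^{3/2}}.$$

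The right side is of order $1$ at $T=T_*$, and its logarithm has derivative at most $-C$ in $T$. So $b/a\to\infty$ if $T-T_*\to-\infty$, and $b/a\to0$ if $T-T_*\to+\infty$. Both claims follow from (6). If $T$ does not tend to infinity, replace it by $\max\{T,\lfloor T_*/2\rfloor\}$ and use the monotonicity of $\underline\mu_T$. ∎

### A.6 Proof of Theorem 4.4

**Part 1.** Suppose that the claim fails. By monotonicity, there is $\varepsilon\in(0,1)$ such that, along a subsequence, $\underline\mu_T(\tau)\ge\gamma$ for $T=\lfloor(1-\varepsilon)(\log\gamma)/K\rfloor$. Put $n=\max\{T,\lceil4\mathcal D(\tau)\rceil\}=O(T)$.

Let $A$ be the set of words of length $n$ in which every interval of length at most $T$ has sum at most $(1+\varepsilon)KT$. Under $f$, the strong law of large numbers gives $\max_{t\le n}|\Lambda_t-Kt|=o(T)$. Hence $f^{\otimes n}(A)\ge1/2$ eventually.

Let $\pi=f^{\otimes n}(\,\cdot\mid A)$. A window that meets the word in an interval $I$ has density at most

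$$2e^{\Lambda_I}\,\mathbb 1\{\Lambda_I\le(1+\varepsilon)KT\}\le2\gamma^{1-\varepsilon^2}.$$

So the load is at most $2(n+T)\gamma^{1-\varepsilon^2}$. Lem. A.6 gives a law $Q\in\mathcal S_T$ whose cycles have a fixed length $\ell=o(\gamma)$.

Condition on the position of the origin within its cycle. The frames observed before any complete planted word are independent of that word. Their law is absolutely continuous with respect to the product of $g$, so the essential supremum in $\mathcal D$ applies to them.

If the word had law $f^{\otimes n}$, the conditional probability of no alarm by its end would be at most $\mathcal D(\tau)/n\le1/4$, by Markov's inequality. Since $\pi\le2f^{\otimes n}$, the actual probability is at most $1/2$. The mean number of complete planted words needed for an alarm is thus at most $2$. The $k$-th such word ends by time $(k+1)\ell$. Therefore $\mathbb E_Q\tau\le3\ell=o(\gamma)$, a contradiction.

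**Part 2.** Put $h=\log(2\gamma)$ and $T=\lceil(h+h^{2/3})/K\rceil$. Let $\sigma$ be the window-limited CUSUM with window $T$ and log-threshold $h$.

Under any $Q\in\mathcal S_T$, the frames of each window are i.i.d. Apply the martingale maximal inequality to them in reverse order. It shows that the statistic is at least $e^h$ with probability at most $e^{-h}$ at each time. Hence

$$\mathbb E_Q\sigma\ge\sum_{t\ge0}(1-te^{-h})^+\ge e^h/2=\gamma.$$

After a change, each disjoint block of $T$ frames with sum at least $h$ forces an alarm. So $\mathcal D(\sigma)\le T/f^{\otimes T}(\Lambda_T\ge h)$. The denominator tends to $1$ by Chebyshev's inequality.

**Part 3.** By (6), (2) and Lem. A.2(1),

$$\underline\mu_T(\tau_h)\asymp\min\{e^h,\ hT^{3/2}e^{CT}\}\qquad(h,T\to\infty).$$

If $x>1/C$, this is at least $\gamma$ for $h=\log\gamma+c_1$ with a sufficiently large constant $c_1$.

If $x<1/C$ and $\underline\mu_T(\tau_h)\ge\gamma$, then $\mu(h)\ge\gamma$, so $h\to\infty$. The same relation then gives $h\ge\gamma^{1-Cx-o(1)}$. The claim follows from $\mathcal D(\tau_h)\sim h/K$. ∎
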